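# NORMAL MIXTURES, SURPLUS COMPONENTS AND THE LARGEST LOCAL MAXIMUM OF THE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a normal mixture with unrestricted covariance matrices is unbounded, and Redner and Walker therefore defined a maximum-likelihood estimate as a point of largest local maximum. We determine the large-sample behavior of this estimate when more components are fitted than are present. A sample of size $N$ is drawn from a fixed normal mixture in $R^n$. The number $r$ of surplus components may grow, with $r=O(\sqrt N)$ if $n\ge2$ and $r=O(N^\gamma)$, $\gamma<1/4$, if $n=1$. With probability tending to one the estimate exists, and each surplus component settles on its own $n+1$ observations. The other components estimate the true parameters, efficiently if $r=o(\sqrt N)$, although no constraint or penalty is used. For $n\ge2$ the order $\sqrt N$ is sharp: an explicit bias appears there, which is nonzero for an open set of mixtures. For fixed $r$ we also obtain the limit law of the log-likelihood ratio, which is centered at $rn(n+1)\log N$ and is of Gumbel type when $r=1$.

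**Key words.** normal mixtures, maximum likelihood, overfitting, asymptotic efficiency, likelihood ratio, random simplices

## 1. Introduction.

We consider mixtures of $m$ normal densities,

$$p(x\mid\Phi)=\sum_{i=1}^m\alpha_i\,p(x\mid\phi_i),\qquad x\in R^n, \tag{1.1}$$

where $\phi_i=(\mu_i,\Sigma_i)$ consists of a mean and a positive-definite covariance matrix. The proportions $\alpha_i$ are nonnegative with sum one. No other restriction is made, and the set of all $\Phi=(\alpha_1,\dots,\alpha_m,\phi_1,\dots,\phi_m)$ is denoted by $\Omega_m$. The log-likelihood of a sample $x_1,\dots,x_N$ is

$$L_m(\Phi)=\sum_{k=1}^N\log p(x_k\mid\Phi).$$

For $m\ge2$ this function is unbounded. Following Redner and Walker [22, §3], we call $\hat\Phi$ a *maximum-likelihood estimate* if it is a local maximizer of $L_m$ in $\Omega_m$ and no local maximizer gives a larger value. That value is written $\hat L_m$.

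In [22] the number of components is known, and the theory is confined to compact sets of parameters. In applications one usually has only an upper bound $m$ for the true number $m^*$. Two questions then arise. How much accuracy is lost by fitting $m$ components? How is the likelihood ratio statistic $2(\hat L_m-\hat L_{m^*})$ distributed? We answer both asymptotically, for samples from a fixed normal mixture.

*Example* 1.1. Suppose that three univariate normal components are fitted to a large sample from a mixture of two. Our results show that, with probability tending to one, one component of $\hat\Phi$ has proportion about $2/N$ and is concentrated on two unusually close observations. The other two are asymptotically as accurate as they would be had only two been fitted. Moreover, whatever the two true components are,

$$P\{2(\hat L_3-\hat L_2)-4\log N\le y\}\to\exp\left(-\frac{4}{\sqrt{2\pi e^3}}\,e^{-y/4}\right).$$

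Local maximizers with such tiny components are called spurious and are customarily discarded. It turns out that they protect the estimate. A surplus component gains more by sitting on $n+1$ nearly coplanar observations than by any other placement, and there it hardly disturbs the other components. For $n\ge2$ the disturbance remains negligible with any number $o(\sqrt N)$ of surplus components, and in general it ceases to be negligible at order $\sqrt N$.

Earlier work is reviewed in §2, and the theorems are stated in §3. In §4 we study local maximizers and construct the relevant ones. In §5 we bound the height of all the others. The proofs are completed in §6, and §7 discusses the scope of the results.

## 2. A review of the literature.

**2.1. The unbounded likelihood.** Unboundedness was pointed out by Kiefer and Wolfowitz [18]. Day [7] observed that a few close or nearly coplanar observations produce a local maximum; see also McLachlan and Peel [21]. Redner and Walker [22, Thms. 3.1, 3.2] treat the consistent solution of the likelihood equations for $m=m^*$ and its optimality within compact sets. Later consistency theorems modify the problem, by constraining the variances (Hathaway [12], Tanaka and Takemura [26]) or by penalizing them (Chen and Tan [6]). Chen [4] gives a survey.

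**2.2. Surplus components.** Surplus components are known to slow estimation. Chen [3] and Heinrich and Kahn [13] obtained lower bounds for the local minimax risk. For normal mixtures with unknown variances in a compact parameter set, Ho and Nguyen [14] found the Wasserstein rates $N^{-1/8}$ and $N^{-1/12}$, up to logarithms, for one and two surplus components. Surplus components can be emptied by a suitable prior (Rousseau and Mengersen [23]), and a penalty on the proportions can restore the rate $N^{-1/2}$ (Huang, Tang and Yao [15]). Here the unmodified likelihood has that effect, even when $m$ grows like a power of $N$.

**2.3. The likelihood ratio.** For a location mixture with known variance, Hartigan [11] showed that the likelihood ratio statistic diverges, and Liu and Shao [19] found a Gumbel limit after centering by $\log\log N$. For unequal variances, Feng and McCulloch [8] found that the simulated null distribution depends on the lower bound placed on the variances. Limit laws are available for modified or constrained statistics; see Chen and Li [5] and Kasahara and Shimotsu [16]. We know of no earlier limit law for the ratio of the unrestricted largest local maxima.

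**2.4. Sources of the methods.** Poisson limits for close pairs and flat triangles are due to Silverman and Brown [25] and Grimmett and Janson [10]. We need a weighted version in every dimension. The second-order condition in Lemma 4.1 is a case of the missing information principle (Louis [20]). In §5 we integrate a fractional power of a likelihood ratio over the parameters, in the manner of Barron and Cover [2] and Zhang [27]. The additional difficulty here is that a growing set of observations, selected by the data, must be deleted from that ratio at almost no cost. This is done in Lemma 5.2.

## 3. Maximum likelihood with surplus components.

The following conditions are assumed throughout.

*Condition* 1. The observations are independent with density $f=p(\cdot\mid\Phi^*)$, where $\Phi^*\in\Omega_{m^*}$ has positive proportions and distinct components. Neither $n$ nor $\Phi^*$ depends on $N$.

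*Condition* 2. One fits $m=m^*+r$ components, where $r=r_N\ge0$ is nonrandom and $r=O(N^\gamma)$. Here $\gamma=1/2$ if $n\ge2$, and $0<\gamma<1/4$ if $n=1$.

Near $\Phi^*$ we use unconstrained coordinates on $\Omega_{m^*}$, omitting one proportion. The Fisher information $I(\Phi^*)$ is positive definite by Lemma 4.2 below, and the derivatives of $\log p(x\mid\Phi)$ are locally bounded by polynomials in $|x|$. Hence the classical theory [22, Thm. 3.1] applies to $L_{m^*}$. Its likelihood equations have a consistent solution $\Phi^N$, unique near $\Phi^*$ for large $N$, and $\sqrt N(\Phi^N-\Phi^*)$ is asymptotically normal with mean zero and covariance $I(\Phi^*)^{-1}$.

Put $q=n+1$. A *simplex* is a set $S$ of $q$ indices of observations. Let $\phi_S=(\mu_S,\Sigma_S)$ be the mean and covariance, with divisor $q$, of these observations. Let $D_S$ be $n!$ times the volume of their convex hull, and put

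$$T_S=D_S\prod_{k\in S}f(x_k)^{1/q}.$$

Writing $H(u,s)=\{x:u^Tx=s\}$, define

$$\lambda(\Phi)=\int_{|u|=1}\int_{-\infty}^{\infty}\left(\int_{H(u,s)}p(x\mid\Phi)^{n/q}\,dx\right)^{q}ds\,du,\qquad c_n=\frac{q^{1+q/2}}{e\,(2\pi e)^{n/2}}. \tag{3.1}$$

The sphere and the hyperplanes carry surface measure, which is counting measure if $n=1$. We write $\lambda=\lambda(\Phi^*)$.

THEOREM 3.1. *Under Conditions 1 and 2, with probability tending to one, a maximum-likelihood estimate in $\Omega_m$ exists, and every such estimate has the following form after relabeling.*

(i) *For $i\le m^*$, $(\hat\alpha_i,\hat\phi_i)=(\alpha_i^*,\phi_i^*)+o(1)$.*

(ii) *There are disjoint simplices $S_1,\dots,S_r$ such that, for $i=m^*+j$ and uniformly in $j$,*

$$N\hat\alpha_i=n+1+o(1),\qquad \hat\Sigma_i^{-1/2}(\mu_{S_j}-\hat\mu_i)=o(1),\qquad \hat\Sigma_i^{-1/2}\Sigma_{S_j}\hat\Sigma_i^{-1/2}=I+o(1).$$

*In particular, $m^*$ is the number of components with $N\hat\alpha_i>n+2$.*

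Let $\hat\Psi\in\Omega_{m^*}$ consist of the first $m^*$ components of $\hat\Phi$, with the proportions rescaled to have sum one.

THEOREM 3.2. *Under Conditions 1 and 2,*

$$\sqrt N(\hat\Psi-\Phi^N)=-\frac r{\sqrt N}\,\frac{n+1}{n}\,I(\Phi^*)^{-1}\nabla\log\lambda(\Phi^*)+o_p(1). \tag{3.2}$$

*Thus, if $r=o(\sqrt N)$, then $\sqrt N(\hat\Psi-\Phi^*)$ is asymptotically normal with mean zero and covariance $I(\Phi^*)^{-1}$. If $n\ge2$ and $m^*\ge2$, then $\nabla\lambda(\Phi^*)\ne0$ on a nonempty open set of $\Phi^*$. For these $\Phi^*$ the limit law has a nonzero mean whenever $r/\sqrt N$ has a positive limit.*

THEOREM 3.3. *Suppose that Condition 1 holds and that $r\ge1$ is fixed. With probability tending to one, $S_1,\dots,S_r$ are the $r$ simplices with the smallest values of $T_S$. Furthermore,*

$$\hat L_{m^*+r}-\hat L_{m^*}-rn(n+1)\log N\ \longrightarrow\ (n+1)\sum_{j=1}^r\log\frac{c_n\lambda}{(n+1)!\,\Gamma_j} \tag{3.3}$$

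*in distribution, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a Poisson process of unit rate on $(0,\infty)$.*

*Example* 3.4. If $n=1$, then $\lambda=2\int f=2$ for every mixture, which gives Example 1.1. If $m^*=1$, then Gaussian integration gives

$$\lambda=\omega_n\,n^{-1/2}(1+1/n)^{(n^2-1)/2},$$

where $\omega_n$ is the area of the unit sphere in $R^n$. It suffices to compute this for the standard normal density, because $T_S$ is affine invariant and so, by Lemma 4.3, is $\lambda$. In both cases the limit law (3.3) involves no unknown parameter.

## 4. Local maximizers and flat simplices.

Positive constants $c,C$ may depend on the quantities that are fixed in Conditions 1 and 2 and in (4.1) below, but not on $N$, which is taken large. "With high probability" means with probability tending to one.

Condition 2 gives $n(n+2)/2<q(n-\gamma)$. We can therefore fix $\theta$, $\varepsilon>0$ and $\kappa\in(\frac12,1)$ so that

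$$\theta>\frac{n+2}2+q\varepsilon,\qquad \frac{n\theta}{\kappa}<q(n-\gamma). \tag{4.1}$$

Since $\gamma\le n/2$, one has $mN^{1-\theta+\varepsilon}\le N^{-c}$. Set

$$\ell=\log\log N,\qquad t_N=\ell\,(r+1)N^{-q},\qquad v(\phi)=(\det\Sigma)^{1/2},\qquad v_i=v(\phi_i).$$

It is convenient to allow proportions with any sum. For a positive integrable function $g$ and a set $W$ of indices, let

$$\Lambda_W(g)=\sum_{k\notin W}\log\frac{g(x_k)}{f(x_k)}-N\left(\int g-1\right),\qquad \Lambda=\Lambda_\emptyset .$$

On $\Omega_m$, $\Lambda$ differs from $L_m$ by a constant. Also $\Lambda(g)\le\Lambda(g/\int g)$. We write $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$.

Given a term $\alpha p(x\mid\phi)$, put $z=\Sigma^{-1/2}(x-\mu)$. Let $\xi$ be a polynomial of degree at most two, and let $|\xi|$ be its largest coefficient in absolute value. For small $|\xi|$, the *tilt* $\alpha p(x\mid\phi)e^{\xi(z)}$ is again a term $\alpha'p(x\mid\phi')$. The map

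$$\xi\mapsto\left(\alpha'/\alpha,\ \Sigma^{-1/2}(\mu'-\mu),\ \Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\right) \tag{4.2}$$

is a diffeomorphism near $0$ and does not depend on $(\alpha,\phi)$. The space of these polynomials has dimension $2\beta$, where $\beta=q(n+2)/4$. Note that $n\le\beta\le n(n+2)/2$. A standard normal vector is denoted by $\zeta$.

For a component of $\Phi$, let

$$w_{ik}=\frac{\alpha_ip(x_k\mid\phi_i)}{p(x_k\mid\Phi)},\qquad z_{ik}=\Sigma_i^{-1/2}(x_k-\mu_i),\qquad y_{ik}=\binom{1}{z_{ik}}\in R^q .$$

The *core* of the component is $\{k:|y_{ik}|^2\le8q^2\}$. The first lemma holds for every sample and every $m$.

LEMMA 4.1. *Let $\Phi$ be a local maximizer of $L_m$, and let $\alpha_i>0$. Then*

$$\sum_kw_{ik}\,y_{ik}y_{ik}^T=N\alpha_iI, \tag{4.3}$$

*and the core has at least $\max\{q,N\alpha_i/2\}$ elements. If it has exactly $q$, then for each $k$ in it*

$$p(x_k\mid\phi_i)\le Np(x_k\mid\Phi)\le16q^2\,p(x_k\mid\phi_i). \tag{4.4}$$

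*Proof.* Drop the index $i$ and put $a=N\alpha_i$. Tilt the $i$th term by $t\xi$. Since $\Lambda(g)\le\Lambda(g/\int g)$, the resulting value of $\Lambda$ has a local maximum at $t=0$. The first two derivatives give

$$\sum_kw_k\xi(z_k)=aE\xi(\zeta),\qquad \sum_kw_k(1-w_k)\xi(z_k)^2\le aE\xi(\zeta)^2 .$$

The first relation is (4.3). In particular $\sum w_k=a$ and $\sum w_k|y_k|^2=qa$. So the core carries weight at least $a/2$, and it has at least $a/2$ elements.

It remains to treat $a\le2q$. Outside the core, $w_k\le qa/(8q^2)\le\frac12$. Take $\xi=1+|z|^2$, for which $E\xi(\zeta)^2=q^2+2n\le2q^2$. Then

$$\sum_{k\notin\text{core}}w_k|y_k|^2\le\frac{2}{8q^2}\sum_kw_k(1-w_k)|y_k|^4\le\frac a2 .$$

Hence the part of the sum (4.3) over the core is at least $aI/2$, and the core has at least $q$ elements. If it has exactly $q$, the square matrix with columns $\sqrt{w_k}\,y_k$ has smallest singular value at least $\sqrt{a/2}$. Each column is then at least that long. Thus $a/(16q^2)\le w_k\le a$, which is (4.4). This completes the proof.

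The next lemma collects standard facts about normal densities.

LEMMA 4.2. (i) *If $\phi_1,\dots,\phi_s$ are distinct and $\sum P_i(x)p(x\mid\phi_i)\equiv0$ with polynomials $P_i$, then all $P_i$ vanish. In particular, $I(\Phi^*)$ is positive definite.*

(ii) *Let $g$ range over positive combinations of a bounded number of normal densities. As $h(g,f)\to0$, the total weight of the terms with parameter in a fixed small neighborhood of $\phi_i^*$ tends to $\alpha_i^*$.*

(iii) *There is $\delta_0>0$ such that, if $\phi_i,\phi_i'$ are within $\delta_0$ of $\phi_i^*$ and $\alpha_i,\alpha_i'>0$, then*

$$\Big\|\sum_{i\le m^*}\big(\alpha_ip(\cdot\mid\phi_i)-\alpha_i'p(\cdot\mid\phi_i')\big)\Big\|_1\ge c\sum_{i\le m^*}\big(|\alpha_i-\alpha_i'|+\alpha_i|\phi_i-\phi_i'|\big).$$

*Proof.* On a generic line through the origin, the exponents of the normal densities differ by nonconstant polynomials. One nonzero term then dominates all others at infinity, which proves (i).

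For (ii), pass to a subsequence along which the weights converge and each parameter either converges or leaves every compact set. A density of the second kind tends to zero in measure on bounded sets, since its mass either escapes or concentrates in a slab of vanishing width. So $f$ is the sum of the limits of the other terms, and (i) applies.

In (iii), the difference equals

$$\sum_i\big[(\alpha_i-\alpha_i')p(\cdot\mid\phi_i^*)+\alpha_i(\phi_i-\phi_i')^T\nabla_\phi p(\cdot\mid\phi_i^*)\big],$$

up to an error whose $L^1$ norm is at most $C\delta_0$ times the sum on the right of (iii). The functions displayed are linearly independent by (i), and (iii) follows for small $\delta_0$.

We now turn to the distribution of $T_S$.

LEMMA 4.3. *Let $D$ and $T$ be formed from independent points $x_0,\dots,x_n$ with density $f$. For $0<a<2$,*

$$P(T\le t\mid x_1)\le Ctf(x_1)^{-1/q},\qquad E\big[P(T\le t\mid x_1,\dots,x_n)^2\big]\le C_at^a. \tag{4.5}$$

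*For each function $\chi$ of polynomial growth,*

$$\lim_{t\to0}\frac{E[\chi(x_1);T\le t]}t=\iint\Big(\int_{H(u,s)}\chi f^{n/q}\Big)\Big(\int_{H(u,s)}f^{n/q}\Big)^n ds\,du. \tag{4.6}$$

*In particular, $P(T\le t)\sim\lambda t$ as $t\to0$, and $P(T\le t)$ and $P(D\le t)$ are at most $Ct$.*

*Proof.* For a hyperplane $H$, let $F_H(y)=P\{\operatorname{dist}(x_0,H)f(x_0)^{1/q}\le y\}$. We claim that

$$F_H(y)\le Cy\ \text{ uniformly in }H,\qquad \lim_{y\to0}F_H(y)/y=2\int_Hf^{n/q}. \tag{4.7}$$

Write $x_0=x+\sigma u$, with $x\in H$ and $u$ a unit normal. The region $|\sigma|>1$ contributes at most $y\int f^{n/q}1\{f^{1/q}\le y\}$, which is at most $Cy$ and is $o(y)$.

A normal mixture satisfies $f(x')\le Cf(x'')^{3/4}$ whenever $|x'-x''|\le1$. So in the region $|\sigma|\le1$ the density is at most $Cf(x)^{3/4}$, and the event forces $|\sigma|\le Cyf(x)^{-2/3}$. Since $\int_Hf^{1/12}$ is bounded uniformly in $H$, the first part of (4.7) follows. The second follows by the substitution $\sigma=y\sigma'$ and dominated convergence.

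Now let $H$ be spanned by $x_1,\dots,x_n$, and put

$$B=\prod_{j=2}^n\operatorname{dist}\big(x_j,\operatorname{aff}(x_1,\dots,x_{j-1})\big),\qquad Y=B\prod_{j=1}^nf(x_j)^{1/q}.$$

Then $P(T\le t\mid x_1,\dots,x_n)=F_H(t/Y)\le\min\{1,Ct/Y\}$. For $a<2$, the integral $\int f^{1-a/q}\operatorname{dist}(x,F)^{-a}dx$ is bounded uniformly over flats $F$ of codimension at least two. Integrating over $x_n,\dots,x_2$ in turn gives $E(Y^{-a}\mid x_1)\le C_af(x_1)^{-a/q}$, and (4.5) follows.

By dominated convergence, the limit in (4.6) is $2E[\chi(x_1)Y^{-1}\int_Hf^{n/q}]$. The affine Blaschke–Petkantschin formula [24, Thm. 7.2.7] states that, for integrable $K$,

$$\int_{(R^n)^n}K=\frac12\iint\int_{H(u,s)^n}KB\ ds\,du .$$

This gives (4.6). Finally, $T\le D\sup f$, and the proof is complete.

For $t\le t'\le t_N$, the expected number of ordered pairs of distinct intersecting simplices with $T_S\le t$ and $T_{S'}\le t'$ is at most

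$$CN^{2q-1}tt'+N^{-c}. \tag{4.8}$$

Indeed, if $n\ge2$, pairs sharing one index contribute at most $CN^{2q-1}tt'\int f^{1-2/q}$ by (4.5). By Jensen's inequality and (4.5), the other pairs contribute at most $C_aN^{2q-2}t_N^a$. If $n=1$, all pairs together contribute at most $C_aN^3t_N^a$. The last two bounds are at most $N^{-c}$ for $a$ near $2$.

Disjoint simplices are independent. So (4.8) and Chebyshev's inequality give

$$\#\{S:T_S\le t\}=(1+o_p(1))\lambda N^qt/q!\qquad\text{if } t\le t_N\text{ and }N^qt\to\infty. \tag{4.9}$$

Define the *gain* of a simplex by

$$G(S)=\max_{a>0,\ \phi}\left\{\sum_{k\in S}\log\frac{a\,p(x_k\mid\phi)}{Nf(x_k)}-a\right\}=q\log\frac{c_n}{NT_S}. \tag{4.10}$$

The maximum is attained at $a=q$, $\phi=\phi_S$, and the formula follows from $v(\phi_S)=q^{-q/2}D_S$. Let $\mathcal G$ be the sum of the $r$ largest gains, and let $\tau$ be the next largest gain. Then

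$$\sum_S(G(S)-\tau)_+=\mathcal G-r\tau. \tag{4.11}$$

Call $S$ *flat* if $D_S\le(6q)^nN^{-\theta}$. A family of $r$ disjoint flat simplices is *admissible*.

LEMMA 4.4. *With high probability the following hold.*

(i) *All $|x_k|\le\log N$, and all $T_S\ge N^{-q-1}$.*

(ii) *Every convex set of volume $V$ contains at most $C(1+N^{1+\varepsilon}V)$ observations, and at most $q$ if $V\le N^{-(n+2)/2-\varepsilon}$.*

(iii) *At least $r+1$ simplices have $T_S\le t_N$, and some admissible family has total gain at least $\mathcal G-\ell^4$. If $r$ is fixed, the $r$ simplices of largest gain form an admissible family.*

*Proof.* Part (i) follows from union bounds.

Suppose that $k\ge q$ points lie in a convex set of volume $V$. The largest simplex among them has $D\le n!V$. The other points have barycentric coordinates in $[-1,1]$ with respect to it, so they lie in a set of volume at most $CV$ determined by it. The probability that this happens to some $k$ observations is therefore at most $C_kN^kV^{k-n}$. Taking $k=q+1$ gives the second assertion of (ii). Taking $V=N^{-1-\varepsilon}$ and $k$ large gives the first for this volume. A larger convex set can be cut by parallel hyperplanes into pieces of at most this volume.

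For (iii), we first show that all simplices with $T_S\le t_N$ are flat. The bound $P(D\le t)\le Ct$ and scaling show that the $q$-tuples in the ball of radius $\log N$ with $D\le t$ have Lebesgue measure at most $t(\log N)^C$. The joint density of a $q$-tuple is $(T/D)^q$. Summing over dyadic ranges of $D$, the expected number of simplices in that ball with $T_S\le t_N$ and $D_S>N^{-\theta}$ is at most

$$N^qt_N^qN^{n\theta}(\log N)^C\le N^{n\theta-q(n-\gamma)+o(1)}\to0 .$$

By (4.9), at least $4(r+1)$ simplices have $T_S\le t_N$. Call one of them crowded if it meets another. By (4.8), the expected number of crowded simplices is at most $C\ell^2(r+1)^2/N+N^{-c}$. So with high probability there are at most $\min\{r,\ell^3\}$ of them, and none if $r$ is fixed. Also by (4.8), with high probability none of them has $T_S\le t_N/\ell^3$.

Among the $r$ simplices of largest gain, replace each crowded one by a new uncrowded one with $T_S\le t_N$. The total loss is at most $3q\ell^3\log\ell\le\ell^4$. This completes the proof.

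From now on we work on the event of Lemma 4.4. There

$$(q(n-\gamma)-o(1))\log N\le\tau\le C\log N. \tag{4.12}$$

Suppose that $v(\phi)\le CN^{-\theta}$ and that the standardized observations satisfy $|z_k|\le C$ on some simplex $S$. Then $v(\phi)\ge cD_S\ge cN^{-q-1}$. By (4.1) and Lemma 4.4(ii), the ellipsoid $|z|\le N^\varepsilon$ contains no further observation. Consequently

$$(1+|z_k|^2)\,p(x_k\mid\phi)\le e^{-N^\varepsilon}\qquad\text{for }k\notin S. \tag{4.13}$$

In contrast, $f$ and all mixtures with parameters near $\Phi^*$ are at least $e^{-C\log^2N}$ at every observation.

For an admissible family $\mathcal S=\{S_1,\dots,S_r\}$, let $U(\mathcal S)$ be the compact set of parameters of the functions

$$\bar p=g+\sum_{j=1}^r\frac qN\,p(\cdot\mid\phi_{S_j})e^{\xi_j}.$$

Here $g$ has $m^*$ terms, with unnormalized parameters in the closed ball of radius $\delta_1$ about $\Phi^*$, and the tilts satisfy $|\xi_j|\le\delta_1$. The constant $\delta_1>0$ is small and fixed.

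LEMMA 4.5. *With high probability, for every admissible $\mathcal S$, each maximizer of $\Lambda$ on $U(\mathcal S)$ lies in $\Omega_m$ and is a local maximizer of $L_m$. With $W=\bigcup S_j$, one has, uniformly on $U(\mathcal S)$,*

$$\Lambda(\bar p)=\Lambda_W(g)+\sum_jG(S_j)-q\sum_jE\big(e^{\xi_j(\zeta)}-1-\xi_j(\zeta)\big)+o(1), \tag{4.14}$$

*where the error is nonnegative.*

*Proof.* At an observation of $S_j$, the $j$th tilted term is at least $cN^{\theta-1}$, and the sum of the other terms is bounded. Off $W$, (4.13) applies to every tilted term. So keeping only the $j$th tilted term on $S_j$, and only $g$ off $W$, lowers $\Lambda$ by $O(rN^{1-\theta})+o(1)=o(1)$. Since $\sum_{k\in S_j}\xi_j(z_k)=qE\xi_j(\zeta)$, this proves (4.14).

Each expectation in (4.14) vanishes at $\xi_j=0$ and is at least $c$ when $|\xi_j|=\delta_1$. Also $\Lambda_W(f)=0$. On the boundary of the ball, $\Lambda_W(g)\le-cN$ with high probability. This follows from the uniform law of large numbers, because deleting $W$ changes $\Lambda(g)$ by $O(r\log^2N)$.

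Thus any boundary point of $U(\mathcal S)$ is improved by moving one block of coordinates to its center, and a maximizer is interior. Stationarity under scalar multiplication of $\bar p$ gives $\int\bar p=1$, and the lemma follows.

## 5. The height of a local maximum.

Let $\Phi$ be any local maximizer of $L_m$, and disregard components with $\alpha_i=0$. Call a component *thin* if $v_i\le N^{-\theta}$, and *broad* otherwise.

By Lemmas 4.1 and 4.4, the core of a thin component is a flat simplex, $N\alpha_i\le2q$, and (4.4) and (4.13) hold. Every component satisfies

$$N\alpha_i\le C(1+N^{1+\varepsilon}v_i). \tag{5.1}$$

A thin component is *solitary* if its core meets the core of no other thin component. Let $m_b$, $m_t$ and $m_o$ count the broad, the thin, and the thin nonsolitary components. Let $g$ be the sum of the broad terms. The thin components have total proportion less than one, so $m_b\ge1$. Since $m_b+m_t\le m$,

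$$r-m_t\ge m_b-m^*. \tag{5.2}$$

Fix $\delta>0$ with $\delta^\kappa=(1-\kappa)/2$. Put $u_S=\min\{1,t_N/T_S\}^q$ if all observations of $S$ have norm at most $\log N$, and $u_S=0$ otherwise. For any positive integrable $g$, let $\rho=\max\{g/f,\delta\}$ and

$$Z(g)=e^{-N(\int g-1)}\ \max_{\mathcal W}\ \prod_{S\in\mathcal W}u_S\prod_{k\notin\bigcup\mathcal W}\rho(x_k),$$

where $\mathcal W$ ranges over all families of disjoint simplices. Thus $Z$ is a likelihood ratio from which simplices may be deleted, with a charge for those of small gain.

LEMMA 5.1. *On the event of Lemma 4.4, every local maximizer satisfies*

$$\Lambda(p(\cdot\mid\Phi))\le\mathcal G-(r-m_t)\tau-\tfrac15m_o\log N+\log Z(g)+Cm_b. \tag{5.3}$$

*Proof.* Let $W$ be the union of the thin cores, and put $l_k=\log(p(x_k\mid\Phi)/f(x_k))$. Since $1-\int g$ is the total thin proportion, (4.13) gives

$$\sum_kl_k\le\sum_{k\notin W}\log\rho(x_k)-N\Big(\int g-1\Big)+\sum_{k\in W}l_k-\sum_{i\text{ thin}}N\alpha_i+1. \tag{5.4}$$

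By (4.4) and (4.10), each thin core $S$ satisfies

$$\sum_{k\in S}l_k\le G(S)+16q^2. \tag{5.5}$$

Also by (4.4), $p(x_k\mid\Phi)\ge cN^{\theta-1}$ on $W$, so $l_k\ge\frac12\log N$ there.

*Solitary components.* For a solitary component $i$ with core $S$,

$$\sum_{k\in S}l_k-N\alpha_i\le G(S)+C\sum_{k\in S}(1-w_{ik}).$$

If all $w_{ik}\ge\frac12$ on $S$, this follows from (4.10) and $p(x_k\mid\Phi)=\alpha_ip(x_k\mid\phi_i)/w_{ik}$. Otherwise it follows from (5.5).

We claim that these error terms add up to at most $Cm_b$. Other thin components contribute $o(1)$ in all, by (4.13). A broad component $j$ contributes at most a constant times

$$\sum_{k\in W}w_{jk}\le\min\{N\alpha_j,\ CmN^{1-\theta}\alpha_j/v_j\}.$$

By (5.1), the first entry is bounded if $v_j\le N^{-1-\varepsilon}$, and the second is at most $CmN^{1-\theta+\varepsilon}$ otherwise. This proves the claim.

Finally, since the simplex with gain $\tau$ has $T\le t_N$,

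$$G(S)\le\tau+(G(S)-\tau)_++\log u_S.$$

*Other thin components.* Group these into the connected classes formed by intersecting cores. Order each class so that every core except the first meets an earlier one. At least $m_o/2$ components are not first in their class. Assign each observation to the earliest core containing it.

The sum of the $l_k$ assigned to a first core $S$ is at most $G(S)+C$. For a later core it is at most $G(S)+C-\frac12\log N$, since at least one term of (5.5) is missing. For a repeated core it is $0\le\tau-\frac12\log N$. The total is thus at most

$$m_o\tau+\sum(G(S)-\tau)_+-\tfrac14m_o\log N+Cm_o,$$

where the sum is over the distinct cores. Because $\rho\ge\delta$, adding these observations to the first sum on the right of (5.4) costs at most another $Cm_o$.

Now take $\mathcal W$ to be the family of solitary cores, and use (4.11). This completes the proof.

LEMMA 5.2. *For each nonrandom positive integrable $g$,*

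$$E\,Z(g)^\kappa\le\exp\{C\ell^2-cNh^2(g,f)\}.$$

*Proof.* Write $h=h(g,f)$ and $\rho(S)=\prod_{k\in S}\rho(x_k)$. Since $u_S\le1$,

$$u_S^\kappa\le\rho(S)^\kappa+u_S^\kappa(1-\rho(S)^\kappa)_+ .$$

Insert this for each member of the maximizing family and expand the product. Every subfamily is again disjoint, so

$$Z(g)^\kappa\le e^{-\kappa N(\int g-1)}\sum_{\mathcal W}\ \prod_{S\in\mathcal W}u_S^\kappa(1-\rho(S)^\kappa)_+\prod_{k\notin\bigcup\mathcal W}\rho(x_k)^\kappa .$$

The factors in each summand are independent. Put $A=\int\rho^\kappa f\ge\delta^\kappa$ and $J=E[u_S^\kappa(1-\rho(S)^\kappa)_+]$. There are at most $N^{qj}/j!$ families with $j$ members, so

$$E\,Z(g)^\kappa\le\exp\Big\{N\Big(A-1-\kappa\Big(\int g-1\Big)\Big)+CN^qJ\Big\}. \tag{5.6}$$

For $y\ge0$ we have

$$\kappa y+1-\kappa-\max\{y,\delta\}^\kappa\ge\tfrac12(1-\kappa)(\sqrt y-1)^2.$$

For $y<\delta$ this follows from the choice of $\delta$. For $y\ge\delta$ it follows from the mean inequality $y^\kappa\le(2\kappa-1)y+2(1-\kappa)\sqrt y$. Taking $y=g/f$ and integrating against $f$ shows that the first term in the exponent of (5.6) is at most $-\frac12(1-\kappa)Nh^2$.

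Since $\kappa q>1$, (4.5) gives $E(u_S^\kappa\mid x_k)\le Ct_Nf(x_k)^{-1/q}$ for $k\in S$. Also $(1-\rho(S)^\kappa)_+\le\sum_{k\in S}(1-g(x_k)/f(x_k))_+$. By Schwarz's inequality,

$$J\le Ct_N\int_{|x|\le\log N}(f-g)_+f^{-1/q}\le Ct_Nh\Big(\int_{|x|\le\log N}f^{1-2/q}\Big)^{1/2}.$$

The last integral is bounded if $n\ge2$ and equals $2\log N$ if $n=1$. In either case Condition 2 gives $N^qJ\le C\ell\sqrt N\,h$. Completing the square in (5.6) proves the lemma.

To apply Lemma 5.2 to the random function $g$, we integrate over parameters. Let $\pi$ be the measure

$$\frac{d\alpha\,d\mu\,d\Sigma}{\alpha\det\Sigma},$$

restricted to $1/(2N)\le\alpha\le2$, $|\mu|\le2\log N$, and matrices $\Sigma$ with eigenvalues in $[N^{-2\theta-1},2\log^2N]$. In terms of the eigenvalues $e_j$, the measure $d\Sigma$ has density proportional to $\prod_{j<k}|e_j-e_k|$. It follows that $\pi$ has total mass at most $(\log N)^C$. We identify a list of $s$ terms with its sum $g'$, and write $\pi^s$ for the product measure.

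LEMMA 5.3. *On the event of Lemma 4.4, let $g$ be the broad part of a local maximizer, with its $s=m_b$ terms in any order. Put $a_i=\max\{1,N\alpha_i\}$. Let $\mathcal B$ be the set of lists obtained by tilting the terms $(a_i/N)p(\cdot\mid\phi_i)$ with $|\xi_i|\le c_1a_i^{-1/2}$, where $c_1$ is a small constant. Then $h^2(g,g')\le Cs/N$ on $\mathcal B$, and*

$$\int_{\mathcal B}Z(g')^\kappa\,d\pi^s\ge Z(g)^\kappa\prod_{i=1}^s\big(c\,v_i^na_i^{-\beta}\big),\qquad v_i^na_i^{-\beta}\ge cN^{-n\theta}. \tag{5.7}$$

*Proof.* By (4.3), $|\mu_i|\le\log N$ and the eigenvalues of $\Sigma_i$ are at most $\log^2N$. Since $v_i>N^{-\theta}$, the set $\mathcal B$ lies in the support of $\pi^s$. The Hellinger bound follows by summing over the terms.

Raising the proportions to $a_i/N$ lowers $\log Z$ by at most $s$. Now choose the $\xi_i$ independently and uniformly in their cubes. The function $\log Z(g')+N\int g'$ is convex in $(\xi_1,\dots,\xi_s)$, because it is built by sums and maxima from logarithms of sums of exponentials. By symmetry, tilting changes the expectation of $N\int g'$ by at most $\sum_ia_i\cdot C/a_i=Cs$. Jensen's inequality therefore gives $E_\xi\log Z(g')\ge\log Z(g)-Cs$, and hence

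$$E_\xi Z(g')^\kappa\ge e^{-Cs}Z(g)^\kappa .$$

By (4.2), $\pi$ has density at least $cv_i^n$ in the coordinates $\xi_i$. Here the mean contributes $v_i$, the covariance contributes $v_i^{n+1}$, and $1/\det\Sigma$ contributes $v_i^{-2}$. The $i$th cube has volume $ca_i^{-\beta}$. This proves the first part of (5.7).

If $v_i\le N^{-1-\varepsilon}$, then $a_i\le C$ by (5.1), and the second part is immediate. Otherwise $v_i\ge ca_iN^{-1-\varepsilon}$. Since $a_i\le N$ and $n\le\beta\le n(n+2)/2$,

$$v_i^na_i^{-\beta}\ge cN^{-\beta-n\varepsilon}\ge cN^{-n\theta}.$$

This completes the proof.

THEOREM 5.4. *With high probability, every local maximizer with $\Lambda(p(\cdot\mid\Phi))\ge\mathcal G-\ell^4$ has*

$$m_b=m^*,\qquad m_t=r,\qquad m_o=0,\qquad h(g,f)\le2N^{-1/4}.$$

*Proof.* By Lemma 5.1, such a maximizer satisfies

$$(r-m_t)\tau+\tfrac15m_o\log N\le\log Z(g)+Cm_b+\ell^4. \tag{5.8}$$

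By (4.1) and (4.12), there is $c_0>0$ with $(n\theta/\kappa+2c_0)\log N\le\tau$. We apply Lemma 5.2, Fubini's theorem and Markov's inequality three times, each time over nonrandom sets of parameters.

*Step 1: $m_b$ is bounded.* With high probability,

$$\int Z^\kappa d\pi^s\le e^{C\ell^2}(\log N)^{Cs}\qquad\text{for all }s\ge1,$$

since $C$ can be chosen so that the failure probability for a given $s$ is at most $(\log N)^{-s}$. By Lemma 5.3, the right side of (5.8) is then at most $m_b(\tau-c_0\log N)$. With (5.2) this gives $c_0m_b\log N\le m^*\tau$. So $m_b$ is at most a constant $s_0$. It also follows from (5.2) and (5.8) that $\log Z(g)\ge-C\log N$.

*Step 2: $g$ is close to $f$.* With high probability, for each $s\le s_0$, the integral of $Z^\kappa$ over $\{h(g',f)\ge N^{-1/4}\}$ is at most $e^{-c\sqrt N}$. If $h(g,f)>2N^{-1/4}$, this set contains $\mathcal B$, and (5.7) contradicts $\log Z(g)\ge-C\log N$. So $h(g,f)\le2N^{-1/4}$.

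By Lemma 4.2(ii), $m_b\ge m^*$. Moreover, the terms can be ordered so that, for $i\le m^*$, $\phi_i$ is within $\delta_0/2$ of $\phi_i^*$ and $\alpha_i\ge\alpha_i^*/(2s_0)$.

*Step 3: the true components cost nothing.* For $m^*\le s\le s_0$, restrict $\pi^s$ to lists whose $i$th term, for each $i\le m^*$, has parameter within $\delta_0$ of $\phi_i^*$ and weight at least $\alpha_i^*/(4s_0)$. For $s=m_b$ this set contains $\mathcal B$.

Fix the other $s-m^*$ terms. Since $\|g'-f\|_1\le Ch(g',f)$, Lemma 4.2(iii) shows that the choices of the first $m^*$ terms with $h(g',f)\le y$ form a set of diameter at most $Cy$. Its measure is at most $Cy^{2\beta m^*}$. So the integral of $e^{-cNh^2}$ over the first $m^*$ terms is at most $CN^{-\beta m^*}$. With high probability, the restricted integral of $Z^\kappa$ is therefore at most $N^{-\beta m^*+o(1)}$.

In (5.7), each of the first $m^*$ factors is at least $cN^{-\beta}$. Hence

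$$\kappa\log Z(g)\le(m_b-m^*)n\theta\log N+o(\log N),$$

and (5.8) becomes

$$(r-m_t)\tau+\tfrac15m_o\log N\le(m_b-m^*)(\tau-c_0\log N)+o(\log N).$$

Since $r-m_t\ge m_b-m^*\ge0$, the three integers $r-m_t$, $m_b-m^*$ and $m_o$ must all vanish. This completes the proof.

## 6. The estimate and the likelihood ratio.

*Proof of Theorem 3.1.* Let $\Phi$ be as in Theorem 5.4. Its thin cores form an admissible family $\mathcal S$, with union $W$. By Lemma 4.2(ii), its broad components satisfy statement (i). In particular $e^{-C\log^2N}\le g(x_k)\le C$.

For a thin component with core $S$, (4.4) and (4.13) now give

$$w_{ik}=1-O(N^{1-\theta})\quad(k\in S),\qquad w_{ik}|y_{ik}|^2\le N^{-\theta-3}\quad(k\notin S). \tag{6.1}$$

By (4.3),

$$\sum_{k\in S}y_{ik}y_{ik}^T=N\alpha_iI+O(N^{1-\theta}).$$

This gives statement (ii). It also shows that, after relabeling, $\Phi\in U(\mathcal S)$.

There are finitely many admissible families, so $\Lambda$ attains a maximum on the union of the sets $U(\mathcal S)$. By Lemma 4.5 it does so at a local maximizer of $L_m$. Its value there is at least $\mathcal G-\ell^4$, by Lemma 4.4(iii) and by (4.14) with $g=f$ and $\xi_j=0$. Every local maximizer of at least this height lies in the union, after relabeling. So the largest local maximum exists, and every point attaining it has the stated form. This completes the proof.

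*Proof of Theorem 3.2.* Let $\mathcal S$ and $W$ belong to $\hat\Phi$, and write its broad part as $g=(1-A)p(\cdot\mid\hat\Psi)$. Then $0\le A\le Cr/N$. Put $\psi(x\mid\Psi)=\nabla_\Psi\log p(x\mid\Psi)$ and $\psi(x)=\psi(x\mid\Phi^*)$. At the observations, and for $\Psi$ near $\Phi^*$, $\psi(x\mid\Psi)$ is $O(\log^2N)$ and its derivative in $\Psi$ is $O(\log^4N)$.

Stationarity of $\hat\Phi$ with respect to $\Psi$ gives

$$\sum_k\frac{g(x_k)}{p(x_k\mid\hat\Phi)}\,\psi(x_k\mid\hat\Psi)=0.$$

By (6.1), this means that $\nabla L_{m^*}(\hat\Psi)=\sum_{k\in W}\psi(x_k\mid\hat\Psi)+o(1)$. Both $\hat\Psi$ and $\Phi^N$ are consistent, so the uniform law of large numbers for the Hessian gives

$$\nabla L_{m^*}(\hat\Psi)=-N(I(\Phi^*)+o_p(1))(\hat\Psi-\Phi^N).$$

It follows first that $|\hat\Psi-\Phi^*|\le CN^{-1/2}\log^2N$ with high probability, and then that

$$-N(I(\Phi^*)+o_p(1))(\hat\Psi-\Phi^N)=\sum_{k\in W}\psi(x_k)+O(\log^6N). \tag{6.2}$$

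Next we show that $\mathcal S$ has nearly maximal gain. One has

$$\Lambda_W(g)=\Lambda(p(\cdot\mid\hat\Psi))-\sum_{k\in W}\log\frac{p(x_k\mid\hat\Psi)}{f(x_k)}+(N-rq)\log(1-A)+NA.$$

The last two terms add up to at most $rqA\le Cr^2/N$. With high probability $L_{m^*}$ is concave near $\Phi^*$, with its maximum at $\Phi^N$. So (4.14) gives

$$\hat L_m\le L_{m^*}(\Phi^N)+\sum_{S\in\mathcal S}G(S)+CrN^{-1/2}\log^4N+o(1). \tag{6.3}$$

On the other hand, $\Lambda(p(\cdot\mid\hat\Phi))\ge\mathcal G-\ell^4$ and $\Lambda(p(\cdot\mid\Phi^N))=O_p(1)$. Let $\mathcal S^*$ be the family of the $r$ simplices of largest gain. Then, with high probability,

$$\sum_{S\in\mathcal S\triangle\mathcal S^*}|G(S)-\tau|=\mathcal G-\sum_{S\in\mathcal S}G(S)\le C\log^4N. \tag{6.4}$$

If $r\le N^{1/3}$, then (3.2) follows at once from (6.2). By passing to subsequences, we may therefore suppose that $r>N^{1/3}$. Put

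$$t_1=\frac{q!\,r}{\lambda N^q},\qquad \psi(S)=\sum_{k\in S}\psi(x_k).$$

By (4.9), the $(r+1)$st smallest value of $T_S$ is $t_1(1+o_p(1))$. Fix $\eta\in(0,1)$. By (6.4), the families $\mathcal S$ and $\{S:T_S\le t_1\}$ differ in only $O_p(\log^4N)$ simplices with $|T_S/t_1-1|>\eta$. By (4.6), the sum of $|\psi(S)|$ over all simplices with $|T_S/t_1-1|\le\eta$ has expectation at most $(C\eta+o(1))r$. Since $\eta$ is arbitrary,

$$\sum_{k\in W}\psi(x_k)=\sum_{T_S\le t_1}\psi(S)+o_p(r). \tag{6.5}$$

Differentiation under the integral in (3.1) shows that the right side of (4.6), with $\chi=\psi$, equals $\nabla\lambda(\Phi^*)/n$. So the sum on the right of (6.5) has expectation $r(q/n)\nabla\log\lambda(\Phi^*)+o(r)$.

Set $\psi$ equal to zero outside the ball of radius $\log N$. With high probability this leaves the sum unchanged, and by (4.5) it changes the expectation by $o(r)$. By (4.8), the variance is then $O(r\log^4N)=o(r^2)$. Therefore

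$$\sum_{k\in W}\psi(x_k)=r\,\frac qn\,\nabla\log\lambda(\Phi^*)+o_p(r),$$

and (3.2) follows from (6.2).

Finally, let $n\ge2$ and $m^*\ge2$. Take equal proportions, identity covariance matrices and means $R\mu_i$, with the $\mu_i$ distinct. At $R=0$, $\lambda$ has the value $\lambda_0$ of a single normal density. Let $k(s)$ be the integral over $H(u,s)$ of the $(n/q)$th power of the standard normal density. For every $R$, the inner integral in (3.1) is at most $\sum_i\alpha_i^{n/q}k(s-Ru^T\mu_i)$. For almost every $u$ these translates separate as $R\to\infty$. By dominated convergence,

$$\limsup_{R\to\infty}\lambda\le\lambda_0\sum_i\alpha_i^n<\lambda_0 .$$

So the continuous function $\nabla\lambda$ is nonzero for some $R>0$, and hence on a neighborhood of that mixture. This completes the proof.

*Proof of Theorem 3.3.* Theorem 3.1 with $r=0$ shows that $\hat L_{m^*}=L_{m^*}(\Phi^N)$ with high probability. For fixed $r$, the family $\mathcal S^*$ is admissible with high probability. Evaluating (4.14) on $U(\mathcal S^*)$ at $g=p(\cdot\mid\Phi^N)$ and $\xi_j=0$ gives

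$$\hat L_m\ge L_{m^*}(\Phi^N)+\mathcal G-o_p(1).$$

Together with (6.3), this yields

$$\hat L_m-\hat L_{m^*}=\mathcal G+o_p(1),\qquad \sum_{S\in\mathcal S}G(S)=\mathcal G-o_p(1). \tag{6.6}$$

Consider the points $\lambda N^qT_S/q!$, and count those in a finite union of bounded intervals of $(0,\infty)$. By Lemma 4.3, the mean count tends to the total length of the intervals. The indicator belonging to $S$ is independent of the collection of indicators of simplices disjoint from $S$.

By the Chen–Stein bound [1, Thm. 1], the total variation distance from the count to a Poisson variable with the same mean is at most $2(b_1+b_2)$. Here $b_1$ is the sum, over intersecting pairs, of the products of the two probabilities, and $b_2$ is the sum, over distinct intersecting pairs, of the joint probabilities. One has $b_1=O(1/N)$, and $b_2\to0$ by (4.8).

Thus the means and the void probabilities converge, and the points converge to a Poisson process of unit rate. Now (3.3) follows from (4.10) and (6.6). The gap between the $r$th and $(r+1)$st largest gains converges in distribution to $q\log(\Gamma_{r+1}/\Gamma_r)>0$. So the second part of (6.6) forces $\mathcal S=\mathcal S^*$ with high probability. This completes the proof.

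## 7. The estimate in practice.

The theorems show that a maximizer with tiny components need not be a failed fit. Under Conditions 1 and 2, the largest local maximum has exactly one such component for each component too many. Deleting them recovers $m^*$ and, if $r=o(\sqrt N)$, an efficient estimate of $\Phi^*$.

The height of the maximum requires more care. By Theorem 3.3, one surplus component adds about $n(n+1)\log N$ to the log-likelihood. The Bayesian information criterion charges only $(n+1)(n+2)(\log N)/4$ for it, which is less. Applied to $\hat L_m$, that criterion prefers $m^*+1$ to $m^*$ with probability tending to one. This contrasts with its consistency on restricted parameter sets (Keribin [17], Gassiat and van Handel [9]).

The results have three limitations. First, they hold for each fixed $\Phi^*$ and are not uniform as components merge or proportions vanish. They therefore do not conflict with the minimax bounds of §2.2. Second, they concern the largest local maximum, and we make no claim that the EM algorithm reaches it from an ordinary starting point. Third, we have shown the range of $r$ to be sharp only for $n\ge2$. For $n=1$ the bias term in (3.2) vanishes identically, and it remains open how far beyond Condition 2 the estimate stays efficient.
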